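# Subsumption in a Temporal Description Logic for Actions and Plans: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsumption in the interval Description Logic $\mathcal{TL}$-$\mathcal{F}$ is re-examined, over dense unbounded linear time and with all definitions expanded. Artale and Franconi (1998) characterize it by a mapping between normal forms and conclude that it is NP-complete. The characterization is shown to be false in both directions. A corrected one, valid for all $\mathcal{TL}$-$\mathcal{F}$ concepts, is proved from a single canonical model. Subsumption turns out to be $\Pi_2^p$-complete, even for concepts in the original normal form, so the NP-completeness claim would imply NP = coNP. The problem is NP-complete when the subsumed concept is a network that fixes the relative order of its intervals, and the mapping criterion is then recovered under two further conditions on labels. Subsumption is also shown to be $\Pi_2^p$-complete for the extension $\mathcal{TLU}$-$\mathcal{FU}$ and PSPACE-complete for $\mathcal{TL}$-$\mathcal{ALCF}$.

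## 1. Introduction

Temporal Description Logics describe an action by what holds before, during and after its occurrence. Libraries of such descriptions are organized by subsumption, which makes it the basic reasoning problem. Artale and Franconi (1998), cited below as AF, introduced the language $\mathcal{TL}$-$\mathcal{F}$ for this purpose. Their main result has two parts. Theorem 6.21 says that $D$ subsumes $C$ exactly when there is an *s-mapping* from the *essential graph* of $D$ to that of $C$. Theorem 6.25 says that subsumption between essential graphs is NP-complete.

This result cannot be proved as stated: the first part is false, and the second is false unless NP = coNP. The present paper proves a corrected result for the whole language. The correction is mainly a change in the order of quantifiers. An s-mapping is one match that serves for all arrangements of the intervals of $C$, whereas subsumption only provides a match for each arrangement.

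The corrected theorem has a much shorter proof than the one proposed by AF. Once the intervals are placed, every time-dependent symbol can be stamped with its interval, and a temporal concept becomes an ordinary feature concept. The canonical model of that concept does the rest. Minimal networks, coverings, least common subsumers and the propagation of parameters are not needed, and no lemma of AF is used.

Section 2 recalls the language and Section 3 gives the counterexamples. Section 4 contains the corrected theorem, the complexity bounds, and a case in which s-mappings suffice. Section 5 treats the two larger languages of AF. Earlier work is discussed in Section 6, and conclusions are drawn in Section 7.

## 2. The Language $\mathcal{TL}$-$\mathcal{F}$

### 2.1 Syntax

A *feature* is either *ordinary* ($f$) or *parametric* ($\star g$). A *path* ($p,q$) is a non-empty composition of features. Non-temporal concepts $E,F$, which form the language $\mathcal F$, and temporal concepts $C,D$ are built from atomic concepts $A$ as follows:

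$$
\begin{aligned}
E,F &\;\to\; A \mid \top \mid E\sqcap F \mid p\downarrow q \mid p:E\\
C,D &\;\to\; E \mid C\sqcap D \mid C@X \mid C[Y]@X \mid \Diamond(\overline X)\,\overline{Tc}.\,C
\end{aligned}
$$

Here $\overline{Tc}$ is a list of constraints $(X\ R\ Y)$, where $R$ is a disjunction of the thirteen basic relations of Allen (1983). The examples use before ($\mathsf b$), after ($\mathsf a$), meets ($\mathsf m$), met-by ($\mathsf{mi}$) and strictly contains ($\mathsf{di}$). The only free temporal variable is the reference interval $\sharp$. As in the calculus of AF, defined concepts are assumed to have been expanded.

An $\mathcal F$ concept is *time-invariant* if it mentions no atomic concept and no ordinary feature.

### 2.2 Semantics

A *non-temporal interpretation* reads atomic concepts as subsets of a domain and features as partial functions on it. An individual $a$ satisfies $p\downarrow q$ if $p(a)$ and $q(a)$ are defined and equal. It satisfies $p:E$ if $p(a)$ is defined and satisfies $E$. Subsumption over these interpretations is written $\sqsubseteq_{\mathcal F}$.

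Time is a dense linear order without endpoints, and an interval is a pair $[u,v]$ with $u<v$. A *temporal interpretation* $\mathcal I$ provides a non-temporal interpretation at each interval $t$. The domain and the parametric features are the same at all intervals. The extension of $E$ at $t$ is written $E^{\mathcal I}_t$.

Temporal concepts are evaluated under a variable assignment $V$ and a set $H$ of pending bindings. Conjunction is intersection, and

$$
(C@X)^{\mathcal I}_{V,t,H}=C^{\mathcal I}_{V,V(X),H},\qquad
(C[Y]@X)^{\mathcal I}_{V,t,H}=C^{\mathcal I}_{V,t,H\cup\{Y\mapsto V(X)\}},
$$

$$
(\Diamond(\overline X)\,\overline{Tc}.\,C)^{\mathcal I}_{V,t,H}=\bigcup_W C^{\mathcal I}_{W,t,\emptyset},
$$

where $W$ ranges over the assignments that satisfy $\overline{Tc}$, agree with $H$, and send $\sharp$ to $t$. The extension $C^{\mathcal I}_t$ is obtained by starting with $V(\sharp)=t$ and $H=\emptyset$. Finally, $C\sqsubseteq D$ means that $C^{\mathcal I}_t\subseteq D^{\mathcal I}_t$ for all $\mathcal I$ and $t$.

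**Definition 2.1 (Network)** *A* network *is a concept $\Diamond(\overline X)\,\overline{Tc}.\,(Q_\sharp\sqcap Q_{x_1}@x_1\sqcap\dots\sqcap Q_{x_n}@x_n)$ with non-temporal* labels *$Q_x$. Its* nodes *are $\sharp$ and the variables $x_1,\dots,x_n$ of $\overline X$. A* solution *is an assignment of intervals to the nodes that satisfies $\overline{Tc}$. A* scenario *is a network that has a solution and prescribes, between any two distinct nodes, a single basic relation other than equality.*

Omitted labels are $\top$. Throughout, the labels of $C$ are written $Q_x$ and those of $D$ are written $P_y$.

## 3. Three Counterexamples

AF obtain the *essential graph* of a network in five steps (their Definitions 6.5 and 6.8).

1. The network is made *minimal*: each pair of nodes receives exactly the basic relations that it realizes in some solution.
2. Nodes constrained to be equal are merged.
3. The label of a node is strengthened if the node is *covered*, that is, if it coincides with some other node in every solution.
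4. Information about parametric features is copied between labels by syntactic rules.
5. Nodes other than $\sharp$ with time-invariant labels are deleted.

The resulting graphs are compared by means of the following notion.

**Definition 3.1 (S-mapping)** *An* s-mapping *from a network $D$ to a network $C$ is a map $S$ between their nodes such that $S(\sharp)=\sharp$, $Q_{S(y)}\sqsubseteq_{\mathcal F}P_y$ for every $y$, and $V\circ S$ is a solution of $D$ for every solution $V$ of $C$.*

For minimal $C$, the last condition is the edge-by-edge inclusion of relations that AF test. Each network below has a solution in which all nodes are distinct, so steps 2 and 3 have no effect.

**Example 3.2 (A subsumption without an s-mapping)** Let

$$
C=\Diamond(x\,y)\,(x\ (\mathsf b,\mathsf a)\ y).\,(A@x\sqcap A@y),\qquad
D=\Diamond(u\,v)\,(u\ \mathsf b\ v).\,(A@u\sqcap A@v).
$$

Both say that $A$ holds at two intervals, one before the other, so $C\sqsubseteq D$. Both are already essential graphs. An s-mapping would have to send $u$ and $v$ into $\{x,y\}$. But neither $x$ nor $y$ is before the other in every solution, so there is none.

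**Example 3.3 (An s-mapping without a subsumption)** Let

$$
\begin{aligned}
C&=\Diamond(x\,y)\,(x\ \mathsf b\ y)(y\ \mathsf b\ \sharp)(x\ \mathsf b\ \sharp).\,(A@x\sqcap A@y),\\
D&=\Diamond(u\,v\,w)\,(u\ (\mathsf b,\mathsf a)\ v)(w\ (\mathsf m,\mathsf{mi})\ u)(w\ (\mathsf m,\mathsf{mi})\ v)(w\ \mathsf{di}\ \sharp).\,(A@u\sqcap A@v).
\end{aligned}
$$

In $D$, the intervals $u$ and $v$ touch opposite ends of $w$. Thus $D$ requires $A$ both before and after $\sharp$, and $C\not\sqsubseteq D$. Step 5 deletes $w$ and leaves $u,v,\sharp$ pairwise related by $(\mathsf b,\mathsf a)$. So $u\mapsto x$, $v\mapsto y$ is an s-mapping between the essential graphs. Contrary to Proposition 6.9 of AF, step 5 changes the meaning of a concept.

**Example 3.4 (A missed agreement)** Let

$$
C=\Diamond(x)\,(x\ \mathsf b\ \sharp).\,(\star g\downarrow f\ \sqcap\ \star h\downarrow f)@x,\qquad D=\star g\downarrow\star h .
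$$

The two parametric features agree at $x$, hence always, so $C\sqsubseteq D$. The rules of step 4 give $\sharp$ only the label $\star g:\top\sqcap\star h:\top$. Again there is no s-mapping.

## 4. The Calculus for $\mathcal{TL}$-$\mathcal{F}$

### 4.1 Networks and Canonical Models

Two elementary facts are needed, one for each half of the language.

**Proposition 4.1 (Network form)** *Every $\mathcal{TL}$-$\mathcal{F}$ concept can be turned into an equivalent network in polynomial time.*

*Proof.* Unfold the statement $a\in C^{\mathcal I}_\sharp$ by the clauses of Section 2.2, using fresh variables for each occurrence of $\Diamond$ and writing the bindings in $H$ as equality constraints. Each temporal constructor is visited once, and the individual $a$ never changes. The result is built by conjunction and existential quantification from temporal constraints and statements $a\in E^{\mathcal I}_x$. Move the quantifiers to the front, and label each node $x$ with the conjunction of the concepts asserted at $x$. □

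**Lemma 4.2 (Canonical model)** *From an $\mathcal F$ concept $E$ one can compute in polynomial time a non-temporal interpretation $\mathcal I_E$ with an element $r$, its* root, *such that for every $\mathcal F$ concept $F$*

$$r\in F^{\mathcal I_E}\iff E\sqsubseteq_{\mathcal F}F .$$

*The root is not a value of any feature. The relation $\sqsubseteq_{\mathcal F}$ is decidable in polynomial time.*

*Proof.* Write "$r$ satisfies $E$" as a conjunction of atoms $A(u)$ and $f(u,v)$, with $f$ a feature of either kind and all variables except $r$ existentially quantified. Each step along a path introduces a new variable, except that the two paths of an agreement end in the same one. While there are atoms $f(u,v)$ and $f(u,v')$ with $v\neq v'$, substitute $v$ for $v'$. This removes a variable, and it preserves equivalence because features are functions. At no stage is $r$ the second argument of an atom.

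The final atoms define an interpretation $\mathcal I_E$ on $r$ and the remaining variables, in which $r$ satisfies $E$. This gives "$\Leftarrow$". For "$\Rightarrow$", let $a\in E^{\mathcal J}$. The witnesses for the variables form a map from $\mathcal I_E$ to $\mathcal J$ that sends $r$ to $a$ and preserves atoms. Since $F$ is also an existentially quantified conjunction of atoms, $r\in F^{\mathcal I_E}$ implies $a\in F^{\mathcal J}$.

Whether $r\in F^{\mathcal I_E}$ is decided in polynomial time by following the paths of $F$. □

### 4.2 Computing Subsumption

**Definition 4.3 (Stamping)** *For an interval $t$, the concept $E^t$ is obtained from $E$ by replacing every atomic concept $A$ and ordinary feature $f$ with new symbols $A^t$ and $f^t$. Parametric features are left unchanged. For a solution $V$ of a network $C$, the $\mathcal F$ concept $C^V$ is the conjunction of the concepts $Q_x^{V(x)}$ over all nodes $x$.*

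A temporal interpretation is the same thing as a non-temporal interpretation of the stamped vocabulary: $A^t$ and $f^t$ name the values of $A$ and $f$ at $t$. With this identification, the meaning of a network is

$$
C^{\mathcal I}_t=\bigcup\,\{(C^V)^{\mathcal I}\mid V\text{ is a solution of }C\text{ and }V(\sharp)=t\}.\tag{1}
$$

**Theorem 4.4 ($\mathcal{TL}$-$\mathcal{F}$ concept subsumption)** *Let $C$ and $D$ be networks. Then $C\sqsubseteq D$ if and only if for every solution $V$ of $C$ there is a solution $W$ of $D$ such that $W(\sharp)=V(\sharp)$ and $C^V\sqsubseteq_{\mathcal F}D^W$.*

*Proof.* "$\Leftarrow$" (Soundness). This is immediate from (1).

"$\Rightarrow$" (Completeness). Given $V$, read the canonical model of $C^V$ as a temporal interpretation. By (1), its root belongs to $C$ at $V(\sharp)$, and therefore to $D$. By (1) again, the root satisfies $D^W$ for some solution $W$ with $W(\sharp)=V(\sharp)$. Lemma 4.2 gives $C^V\sqsubseteq_{\mathcal F}D^W$. □

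In Example 3.2, $W$ sends $u$ to whichever of $V(x)$ and $V(y)$ comes first.

### 4.3 Complexity of Subsumption

One reduction gives both lower bounds. It starts from sentences

$$\Phi=\forall z_1\dots z_k\,\exists z_{k+1}\dots z_n\;(\gamma_1\wedge\dots\wedge\gamma_m),$$

where the $\gamma_j$ are propositional clauses. Deciding their truth is $\Pi_2^p$-complete (Stockmeyer, 1976; Wrathall, 1976), and it is NP-complete for $k=0$ (Cook, 1971).

The network $C_\Phi$ has a node for each of the $2n$ literals, and any two of these nodes are related by $(\mathsf b,\mathsf a)$. A literal of $z_i$ is labeled with the conjunction of $A_i$ and of all $B_j$ such that the literal occurs in $\gamma_j$.

The network $D_\Phi$ has nodes $u_1,\dots,u_n$, $v_1,\dots,v_k$ and $w_1,\dots,w_m$. The label of $u_i$ and $v_i$ is $A_i$, and that of $w_j$ is $B_j$. Its constraints are

$$(u_i\ \mathsf b\ v_i)\ \text{ for } i\le k,\qquad (u_i\ (\mathsf b,\mathsf a)\ w_j)\ \text{ for all } i,j .$$

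In both networks $\sharp$ is unconstrained and labeled $\top$.

**Proposition 4.5 (Reduction)** *$\Phi$ is true if and only if $C_\Phi\sqsubseteq D_\Phi$. Both networks are essential graphs.*

*Proof.* A solution $V$ of $C_\Phi$ arranges the literals in a row. Let $\alpha_V$ be the truth assignment to $z_1,\dots,z_k$ that makes the earlier literal of each variable false. Every assignment to these variables arises in this way. By Theorem 4.4, it suffices to show that a suitable $W$ exists for $V$ exactly when $\alpha_V$ extends to a model of the clauses.

The labels are conjunctions of atomic concepts. Hence $C_\Phi^V\sqsubseteq_{\mathcal F}D_\Phi^W$ says that $W$ places each $u_i$ and $v_i$ on a literal of $z_i$, and each $w_j$ on a literal of $\gamma_j$. Given such a solution $W$, declare false the literals occupied by the $u_i$. The constraints $(u_i\ \mathsf b\ v_i)$ ensure that this assignment extends $\alpha_V$. The other constraints ensure that each $w_j$ occupies a true literal. Conversely, given a model extending $\alpha_V$, place $u_i$ on the false literal of $z_i$, $v_i$ on the true one, $w_j$ on a true literal of $\gamma_j$, and $\sharp$ on $V(\sharp)$.

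For the second claim, place any two nodes of either network so as to satisfy the constraint between them, if there is one. Add the remaining nodes one at a time, each $u_i$ before everything already placed and each other node after everything already placed. This yields a solution, so the networks are minimal. Starting with no node placed yields a solution with all nodes distinct, so nothing is merged or covered. There are no features, and only $\sharp$ has a time-invariant label. □

**Theorem 4.6 (Complexity)** *Subsumption between $\mathcal{TL}$-$\mathcal{F}$ concepts is $\Pi_2^p$-complete. It is NP-complete when the subsumed concept is a scenario. Both lower bounds hold for essential graphs without features.*

*Proof.* By Proposition 4.1 the inputs may be taken to be networks. The *order type* of an assignment is the weak ordering of the endpoints of its intervals, an object of polynomial size. Whether $V$ is a solution depends only on its order type. The conditions on $W$ in Theorem 4.4 depend only on the joint order type of $V$ and $W$, since the names of the stamps are immaterial. They can be checked in polynomial time by Lemma 4.2.

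Time is dense and unbounded, so for any given $V$, every joint order type extending that of $V$ is realized by some $W$. The criterion therefore says that every order type solving $C$ has an extension passing a polynomial-time test. This is a $\Pi_2^p$ condition. All solutions of a scenario have the same order type, which can be read from the constraints, and the condition is then in NP.

Proposition 4.5 gives $\Pi_2^p$-hardness. For $k=0$, its proof shows that a suitable $W$ exists, whatever $V$ is, exactly when the clauses are satisfiable. So the nodes of $C_\Phi$, including $\sharp$, may be put in any fixed order by $\mathsf b$ constraints. The result is a scenario and an essential graph, which gives NP-hardness. □

In particular, Theorem 6.25 of AF would give $\mathrm{coNP}\subseteq\Pi_2^p\subseteq\mathrm{NP}$.

### 4.4 When S-mappings Suffice

The original criterion is valid under three hypotheses, one for each example of Section 3.

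**Theorem 4.7 (S-mapping criterion)** *Let $C$ and $D$ be networks such that*

1. *$C$ is a scenario;*
2. *no node of $D$ other than $\sharp$ has a time-invariant label;*
3. *all labels of $C$ are subsumed by the same time-invariant concepts.*

*Then $C\sqsubseteq D$ if and only if there is an s-mapping from $D$ to $C$.*

The third hypothesis is automatic when $C$ has no parametric features.

*Proof.* "$\Leftarrow$" Take $W=V\circ S$ in Theorem 4.4.

"$\Rightarrow$" Fix a solution $V$ of $C$, which is injective by hypothesis 1. Let $\mathcal I_x$ be the canonical model of $Q_x$. Its *core* consists of the root and the elements reached from it by parametric features alone. No path leads back to the root. A parametric path $p$ is defined at the root iff $Q_x\sqsubseteq_{\mathcal F}p:\top$, and two such paths reach the same element iff $Q_x\sqsubseteq_{\mathcal F}p\downarrow q$. By hypothesis 3, all cores are therefore isomorphic with respect to the root and the parametric features.

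Take disjoint copies of the $\mathcal I_x$ and identify their cores, calling the common root $r$. The parametric features remain partial functions, and on each copy they are unchanged. Interpret atomic concepts and ordinary features as in $\mathcal I_x$ at $V(x)$, and as empty at all other intervals. At $V(x)$ no feature leads out of $\mathcal I_x$, so

$$r\text{ satisfies }E\text{ at }V(x)\iff Q_x\sqsubseteq_{\mathcal F}E .$$

At the other intervals, only time-invariant concepts have instances.

Now $r$ belongs to $C$ at $V(\sharp)$, hence to $D$. Let $W$ be a solution of $D$ witnessing this. By hypothesis 2 and $W(\sharp)=V(\sharp)$, we have $W=V\circ S$ for a map $S$ with $S(\sharp)=\sharp$. The displayed equivalence gives $Q_{S(y)}\sqsubseteq_{\mathcal F}P_y$. Every solution $V'$ of $C$ has the order type of $V$, so $V'\circ S$ also solves $D$. □

## 5. Extensions of the Propositional Part

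AF also give subsumption procedures for two larger languages. The one for $\mathcal{TL}$-$\mathcal{ALCF}$ (their Theorem 7.11) is again the s-mapping test, and Example 3.2 refutes it. Both languages are nevertheless decidable.

### 5.1 Adding Disjunction: $\mathcal{TLU}$-$\mathcal{FU}$

This language allows $\sqcup$ in temporal and non-temporal concepts. A *branch* of a concept is a $\mathcal{TL}$-$\mathcal{F}$ concept obtained by keeping one side of every disjunction.

**Theorem 5.1 ($\mathcal{TLU}$-$\mathcal{FU}$ concept subsumption)** *Subsumption between $\mathcal{TLU}$-$\mathcal{FU}$ concepts is $\Pi_2^p$-complete.*

*Proof.* Every constructor distributes over $\sqcup$, so a concept is the union of its branches. In the proof of Theorem 4.4, a root that belongs to $D$ thus belongs to a branch of $D$. The criterion remains valid if a branch of $C$ is chosen universally together with $V$, and a branch of $D$ existentially together with $W$, both in network form. The bounds follow as in Theorem 4.6. □

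### 5.2 Adding Negation and Roles: $\mathcal{TL}$-$\mathcal{ALCF}$

Here the non-temporal concepts are those of $\mathcal{ALCF}$. This logic adds to $\mathcal F$ the Boolean connectives, disagreement and undefinedness of paths, and quantification over roles. Satisfiability of $\mathcal{ALCF}$ concepts is PSPACE-complete (Hollunder & Nutt, 1990; Lutz, 2002). Roles depend on time and are stamped like ordinary features. Proposition 4.1 still applies, because its proof never looks inside a label.

Canonical models are no longer available, but finitely many stamps are enough. The endpoints of a solution $V$ of $C$ divide the time line into *cells*: the endpoints themselves and the open gaps that they leave. The *position* $\langle t\rangle$ of an interval $t$ is the pair of cells containing its endpoints. There are quadratically many positions. Define $C^{\langle V\rangle}$ and $D^{\langle W\rangle}$ as in Definition 4.3, stamping with positions relative to $V$ instead of intervals.

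**Theorem 5.2 ($\mathcal{TL}$-$\mathcal{ALCF}$ concept subsumption)** *For networks $C$ and $D$ with $\mathcal{ALCF}$ labels, $C\sqsubseteq D$ if and only if every solution $V$ of $C$ satisfies*

$$C^{\langle V\rangle}\sqsubseteq_{\mathcal{ALCF}}\bigsqcup_W D^{\langle W\rangle},\tag{2}$$

*where $W$ ranges over the solutions of $D$ with $W(\sharp)=V(\sharp)$. Subsumption in $\mathcal{TL}$-$\mathcal{ALCF}$ is PSPACE-complete.*

*Proof.* The disjunction has only finitely many distinct members.

"$\Rightarrow$" An interpretation of the position-stamped vocabulary defines a temporal interpretation, which at $t$ uses the symbols stamped $\langle t\rangle$. Its instances of $C^{\langle V\rangle}$ belong to $C$ at $V(\sharp)$, hence to $D$, hence to some $D^{\langle W\rangle}$.

"$\Leftarrow$" Let $a\in C^{\mathcal I}_t$, witnessed by $V$. Give each interval $s$ the *color* $\{y\mid a\in(P_y)^{\mathcal I}_s\}$. In each cell $c$ choose a sequence $e_c(1),e_c(2),\dots$, strictly increasing in a gap and constant at an endpoint. Color each pair of integers $i<j$ by the list of colors of the intervals $[e_c(i),e_d(j)]$, one for each position $(c,d)$. By the theorem of Ramsey (1930), a finite coloring of the pairs of integers is constant on the pairs of some infinite set. After passing to that set and renumbering, the color of $[e_c(i),e_d(j)]$ for $i<j$ depends only on $(c,d)$.

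Interpret the symbols stamped $(c,d)$ as $\mathcal I$ does at $[e_c(1),e_d(2)]$, keeping the domain and the parametric features. For the position of $V(x)$, this interval is $V(x)$ itself. So $a$ satisfies $C^{\langle V\rangle}$, and by (2) it satisfies some $D^{\langle W\rangle}$.

List the distinct endpoints of $W$ in increasing order, and move the $i$-th one to $e_c(i)$, where $c$ is its cell. This preserves their order and fixes $W(\sharp)=t$, so it produces a solution $W'$ of $D$ with $W'(\sharp)=t$. If $W(y)$ has position $(c,d)$, then $W'(y)$ has the color of $[e_c(1),e_d(2)]$, which contains $y$. Hence $a\in D^{\mathcal I}_t$.

For the complexity, (2) fails exactly when some map $\kappa$ from positions to sets of nodes of $D$ has the following two properties:

- no $W$ in (2) has $y\in\kappa(\langle W(y)\rangle)$ for all $y$;
- the conjunction of $C^{\langle V\rangle}$ with all $\neg P_y^{\pi}$, for positions $\pi$ and nodes $y\notin\kappa(\pi)$, is satisfiable.

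Indeed, an individual $a$ violating (2) gives $\kappa(\pi)=\{y\mid a\text{ satisfies }P_y^\pi\}$. Conversely, under the first property, any instance of the conjunction violates (2). The maps $\kappa$ and the order types of $V$ and $W$ can be enumerated in polynomial space, and the conjunction has polynomial size. So the problem is in PSPACE. Hardness is inherited from $\mathcal{ALCF}$. □

## 6. Related Work

The languages, and the aim of separating temporal from terminological reasoning, are due to AF. They build on the graph matching of Weida and Litman (1992). The closest later work known to me is that of Artale and Lutz (2004), who obtain a tight PSPACE bound for $\mathcal{TL}$-$\mathcal{ALCF}$ satisfiability by a reduction to $\mathcal{ALCF}(\mathcal A)$. Such a bound does not directly cover subsumption, since temporal concepts cannot be negated. I know of no earlier correction of the subsumption theorem.

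The methods used here are classical. Testing containment on a canonical model goes back to Chandra and Merlin (1977). Lemma 4.2 is the familiar graph representation of feature terms (Aït-Kaci, 1986; Smolka, 1992). Copying the time-dependent symbols while sharing the rigid ones is a standard device in temporal Description Logics; see, for instance, Baader, Ghilardi and Lutz (2008).

Theorem 4.4 is the counterpart of a result of Klug (1988). He showed that a single homomorphism does not characterize containment of conjunctive queries with order comparisons, and that one should instead examine each ordering. Van der Meyden (1997) proved that problem $\Pi_2^p$-complete, and Kolaitis, Martin and Thakur (1998) studied the case of disequalities. Encoding a universal truth value by an undetermined comparison is an idea from this literature. Proposition 4.5 adapts it to the normal form of AF.

Section 5.2 follows the use of homogeneous sets for $\exists^*\forall^*$ sentences by Ramsey (1930). Voigt (2017) applies the same method to order constraints over the reals.

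## 7. Conclusions

The s-mapping theorem for $\mathcal{TL}$-$\mathcal{F}$ fails in both directions, and the accompanying NP bound fails unless NP = coNP. The correct criterion asks for a match for each placement of the subsumed concept, and it follows from stamping and one canonical model. The resulting problem is $\Pi_2^p$-complete. NP-completeness survives when the subsumed concept is a scenario, and s-mappings survive under the hypotheses of Theorem 4.7. The broader conclusion of AF, that subsumption is decidable in all three languages, holds without restriction.
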